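# Certificates of Non-Membership for De Morgan Formulas with $k$ Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess of a formula over $\{\wedge,\vee,\neg\}$ is the number of occurrences of variables in it minus the number of distinct variables. We ask how many values of a Boolean function are needed to prove that it has no formula of excess at most $k$. For $k=0$, the read-once case, six values are known to suffice. We show that for every $k\ge1$ it suffices to give $2^{O(k)}$ values, whatever the number $n$ of variables. The worst case is $2^{\Theta(\min\{n,k\})}$, provided that some $n$-variable function needs excess greater than $k$. If the excess needed by the function is greater than a certain fixed polynomial in $k$, then a number of values polynomial in $k$ suffices. The upper bounds rest on a structure theorem for minimal forbidden projections. As a consequence, for $k\le n$, formulas of excess at most $k$ are learnable with polynomially many membership and proper equivalence queries, and unrestricted computation, if and only if $k=O(\log n)$.

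**Keywords:** certificate of non-membership, formula size, read-once function, forbidden projection.

## 1 Introduction

Bob is looking for a short formula for a Boolean function $f$ that depends on $n$ variables. Every variable has to be written at least once, and he can afford $k$ further occurrences. Alice knows that he will fail. She would like to show him a few rows of the truth table of $f$ that already defeat every formula with at most $k$ repetitions. How many rows does she need, and does the answer depend on $n$?

We consider De Morgan formulas, that is, formulas over $\{\wedge,\vee,\neg\}$, and call the number of repetitions the *excess*. The least excess of a formula for $f$ equals $L(f)-n$, where $L(f)$ is the formula size of $f$. Thus every formula size lower bound beyond the trivial one says that a function lies outside the class $\mathcal E_k$ of functions of excess at most $k$, for some $k$. Alice's rows form a *certificate of non-membership* with respect to this class.

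The class $\mathcal E_0$ consists of the read-once functions. Chistikov, Fedorova, and Voronenko [3] proved that six rows always suffice for it. In this paper we answer the question for every $k$, up to a constant factor in the exponent.

**Related work.** Certificates of non-membership govern the query complexity of exact learning, as shown by Hegedűs [8] and by Hellerstein et al. [11]. Hellerstein [10] characterized the classes that have certificates of constant size.

The six-row theorem builds on the structure theory of read-once functions, which goes back to Subbotovskaya [17] and Gurvich (see [7,14]). Stetsenko [16] listed the minimal forbidden projections of $\mathcal E_0$, and Hellerstein [9] studied functions that are read-once on a prescribed subset of their variables.

Further work on certificates kept formulas read-once and enlarged the basis. The size then grows with $n$. For instance, it is $\Theta(n)$ once parity gates are allowed [3]. Kaftan [13] showed that the De Morgan basis is the only one among its finite extensions with a constant bound, and Voronenko and Kaftan [19] gave polynomial upper bounds for larger bases. These results might suggest that certificates of constant size are peculiar to $\mathcal E_0$.

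For general formulas, the anti-checkers of Lipton and Young [15] give certificates of size polynomial in $n$ and $s$ against formulas of size $s$. They require $L(f)$ to exceed a polynomial in $n$ and $s$, so they do not apply to exact bounds or to bounds close to $n$. Buchfuhrer and Umans [2] proved that formula minimization is $\Sigma_2^p$-complete under Turing reductions. The recent lower bounds of Back de Luca and Fountoulakis [1] concern a different kind of certificate, one that identifies a member of a class.

**Our contribution.** In section 3 we show that every function outside $\mathcal E_k$, $k\ge1$, has a certificate of size $2^{O(k)}$, independently of $n$. We also describe the minimal forbidden projections of $\mathcal E_k$. Each of them either contains $k+1$ disjoint *conflicts*, the obstructions to being read-once used in [3], or has $O(k^3)$ variables.

In section 4 we prove a matching lower bound. The worst-case certificate size is therefore $2^{\Theta(\min\{n,k\})}$ whenever some $n$-variable function lies outside $\mathcal E_k$. The size remains exponential in $k$ for some functions whose excess is greater than any fixed multiple of $k$.

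In section 5 we show that a polynomial gap does help. If the excess of $f$ is greater than a fixed polynomial in $k$, then $f$ has a certificate of size polynomial in $k$. This is an anti-checker theorem in which $n$ appears in neither the hypothesis nor the conclusion. Section 6 gives consequences for learning and for formula minimization.

Several tools are borrowed. Cutting a tree at a few marked leaves and shrinking the pieces is standard in kernelization [5]. Our lower bound averages over many nearly correct formulas, as does the lower bound of [3] for extended bases. It also uses two devices from [2]: a variable is made expensive by replacing it with a block of new variables, and a covering problem is encoded in a subformula. Section 5 uses the minimax argument of [15] as one step.

## 2 Definitions and Notation

Throughout, $k\ge1$, and all implied constants are absolute.

A *formula* is a rooted binary tree with gates labeled $\wedge$ or $\vee$ and leaves labeled with literals or constants. The *neutral* constant is $1$ for $\wedge$ and $0$ for $\vee$. Let $c_G(x)$ be the number of occurrences of a variable $x$ in a formula $G$. We call $x$ *repeated* if $c_G(x)\ge2$, and put
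$$\operatorname{ex}(G)=\sum_x\max\{c_G(x)-1,\,0\}.$$
A formula of excess at most $k$ has at most $k$ repeated variables, and they occupy at most $2k$ leaves. Constants can be eliminated from a formula for a non-constant function without increasing any $c_G(x)$.

Let $\operatorname{ex}(f)$ be the least excess of a formula for $f$, and let $\mathcal E_k=\{f:\operatorname{ex}(f)\le k\}$. A formula *matches* $f$ on a set $S\subseteq\{0,1\}^n$ if it agrees with $f$ on every string of $S$. The set $S$ is a *certificate* for $f$ with respect to $\mathcal E_k$ if no formula of excess at most $k$ matches $f$ on $S$. We write $M(n,k)$ for the maximum, over all $n$-variable functions $f\notin\mathcal E_k$, of the least size of a certificate.

A *projection* of $f$ is obtained by fixing some variables. It is *proper* if at least one variable is fixed. Functions are *similar* if they differ only by renaming and negating variables. The class $\mathcal E_k$ is closed under projections and similarity, and a certificate for a projection of $f$ gives a certificate of the same size for $f$. A function is *$k$-minimal* if it lies outside $\mathcal E_k$ and all its proper projections lie inside. Such a function depends on all its variables. A literal $a$ *kills* another variable if that variable is irrelevant to $f|_{a=1}$.

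**Read-once functions and conflicts.** We use the following standard facts [4,7,14]. A non-constant monotone read-once function has a unique tree with alternating gates of arbitrary fan-in. Its *graph* has the relevant variables as vertices, with $u\sim w$ if their least common ancestor is labeled $\wedge$. Adjacent variables have the projection $u\wedge w$, and non-adjacent ones have the projection $u\vee w$. The graph determines the tree and has no induced path on four vertices. Its maximal cliques are the minterms of the function, and its maximal independent sets are the maxterms.

A set $\{x\}$ is a *conflict* of $f$ if both $x$ and $\overline x$ are projections of $f$. A set $\{x,y\}$ is a *conflict* if both $a\wedge b$ and $a\vee b$ are projections, for some literals $a$ of $x$ and $b$ of $y$. By [3, Lemmas 1 and 2], a function without conflicts is read-once.

Suppose that $x$ and $y$ occur once each in a formula, as literals $a$ and $b$. Then the only possible non-constant projection on $x$ is $a$. The only possible projection on $x,y$ that depends on both is $a\circ b$, where $\circ$ labels their least common ancestor. Hence every formula repeats a variable of each conflict of its function. In particular, $k+1$ disjoint conflicts give a certificate of size at most $8(k+1)$.

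**Twins and chains.** Literals $a,b$ of distinct variables are *twins* of $f$ if $f$ depends on these variables only through $a\vee b$. By negating both literals, this covers conjunctions too.

The *state* of a sequence of literals $(a_1,\dots,a_\ell)$ is *odd* or *even* according to the position of its first true literal, and is *none* if all the literals are false. A sequence of literals of distinct variables is a *chain* of $f$ if $f$ depends on these variables only through the state. A single literal is a chain, and so is every contiguous part of a chain. A function is *reduced* if it depends on all its variables and has no twins.

For each projection of $f$ with at most three free variables, choose one subcube on which $f$ equals that projection. Let $W(f)$ be the union of these subcubes. Then $|W(f)|=O(n^3)$, and we have the following property.

**(W)** *If $g$ agrees with $f$ on $W(f)$, then every projection of $f$ with at most three free variables is a projection of $g$. Hence irrelevant variables, twins, chains of length three, and the relation "kills" all pass from $g$ to $f$.*

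**Induced formulas and contexts.** Let $G$ be a formula without constants, and let $V$ be a non-empty set of its variables. The formula $G[V]$ is obtained by deleting all subformulas that have no variable in $V$ and suppressing gates left with one child.

**(I)** *Suppose that fixing the variables outside $V$ in $G$ gives a function that depends on all of $V$. Then this function is computed by $G[V]$ with some leaves of repeated variables replaced by constants.*

Indeed, eliminating the constants leaves the formula induced on some of the leaves of $G[V]$, and no non-repeated variable of $V$ is lost. In each maximal subformula of $G[V]$ that is lost, replace all leaves by the constant neutral for its parent.

A *marking* of a formula is a non-empty set of leaves that includes all constants and all leaves of repeated variables. If we specify a marking and it turns out to be empty, we mark one arbitrary leaf. Suppose that $t$ leaves are marked. The gates that have marked leaves under exactly one child form at most $2t-1$ descending paths. Such a path, together with the unmarked subformulas hanging from it, is a *context*. Every unmarked leaf belongs to exactly one context.

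We write $H$ for the subformula below a context. A *ladder* is a context of one of the forms
$$a_1\vee(\overline a_2\wedge(a_3\vee\cdots H)),\qquad \overline a_1\wedge(a_2\vee(\overline a_3\wedge\cdots H)).$$
It outputs opposite constants in the odd and even states of $(a_1,a_2,\dots)$, and it outputs the value of $H$ in the state none. This sequence is therefore a chain.

## 3 Certificates of size independent of $n$

This section proves the following two theorems.

**Theorem 1.** *Every function outside $\mathcal E_k$ has a certificate with respect to $\mathcal E_k$ of size $2^{O(k)}$.*

**Theorem 2.** *Every $k$-minimal function either has $k+1$ pairwise disjoint conflicts or has $O(k^3)$ variables.*

We first treat functions that consist of a few chains of read-once blocks (Lemmas 1–5). We then show that a $k$-minimal function with few disjoint conflicts either is of this kind or is small (Lemmas 6 and 7).

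**Lemma 1.** *If the function of a marked formula has no twins among the unmarked variables, then every context is a ladder. In particular, with $t$ marked leaves, the variables of the formula can be partitioned into at most $3t-1$ chains.*

*Proof.* A hanging subformula with more than one leaf contains two sibling leaves, and these give twins. So all hanging subformulas are leaves. Two consecutive gates with the same label would also give twins. For the last claim, take the ladders and one chain for each marked variable. □

**Lemma 2.** *Let $F$ be reduced, and let $(a_1,\dots,a_\ell)$ and $(b_1,\dots,b_{\ell'})$ be chains of $F$.*

*(a) If $\ell\ge2$, then the subfunctions $F_{\rm odd}$, $F_{\rm even}$, $F_{\rm none}$ given by the states of the first chain are pairwise distinct.*

*(b) If $a_i$ and $b_j$ are literals of the same variable, where $2\le i\le\ell-3$ and $2\le j\le\ell'-3$, then $a_i=b_j$ and $a_{i+1}=b_{j+1}$.*

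*(c) For any function, a sequence of at least three literals of distinct variables is a chain if every three consecutive literals form a chain.*

*Proof.* (a) If $F_{\rm odd}=F_{\rm even}$, then $a_1,a_2$ are twins. If $F_{\rm none}$ equals the subfunction for the parity of $\ell$, then $a_\ell$ is irrelevant. If it equals the one for the parity of $\ell-1$, then $a_{\ell-1},\overline a_\ell$ are twins.

(b) Let $K(a)$ be the set of variables killed by $a$. For $s\le\ell-2$, the function $F|_{a_s=1}$ is obtained from $F|_{a_s=0}$ by setting $a_{s+1}=0$ and $a_{s+2}=1$. A variable killed by $\overline a_s$ would therefore be irrelevant to $F$. Thus $K(\overline a_s)$ is empty, while $K(a_s)$ is not. This determines the sign of the literal, so $a_i=b_j$.

For $s\ge2$, part (a) shows that $K(a_s)$ consists of the later variables of the chain and the outside variables irrelevant to both $F_{\rm odd}$ and $F_{\rm even}$. Hence $K(a_i)$ is $K(a_{i+1})$ together with the variable of $a_{i+1}$, and likewise for $b_j$. If $a_{i+1}$ and $b_{j+1}$ had different variables, each would kill the other, and they would be twins. So they have the same variable, and their signs agree by the previous paragraph.

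(c) Each literal kills the next one. So all literals after the first true one can be made true, one at a time, without changing the value of the function. It remains to compare the assignments $0^{s-1}1^{\ell-s+1}$ and $0^{s+1}1^{\ell-s-1}$ for $s\le\ell-2$. They are equivalent because $111$ and $001$ give the same state of the triple starting at position $s$. □

Let $f$ be a non-constant function that depends on all its variables. Merging twins for as long as possible, we can write
$$f=F\big((h_y)_{y\in Y}\big),$$
where $F$ is a reduced function of variables $Y$. Each $h_y$ is read-once and depends on all variables of a *block* $B_y$, and the blocks partition the variables of $f$. The function $F$ is similar to a projection of $f$.

If $Y$ is partitioned into at most $q$ chains of $F$, we speak of a *$q$-decomposition* of $f$. Negating some $h_y$, we assume that all literals in these chains are positive. Fix such a decomposition for Lemmas 3–5.

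A *window* $V\subseteq Y$ consists of a prefix of every chain, where the prefix of a chain of length $\ell$ has length at least $\min\{2,\ell\}$. A chain is *truncated* if it is not contained in $V$. Let $F_V$ be obtained from $F$ by setting the variables outside $V$ to $0$. Each prefix attains the same states as its chain, so $F$ and $F_V$ are the same function of the states. By Lemma 2(a), $F_V$ depends on all of $V$.

Call the last two variables in the prefix of a truncated chain *boundary variables*. We recover $F$ from $F_V$ by replacing these two variables with suitable functions of themselves and of the omitted part of the chain. Consequently, twins and chains of $F_V$ that avoid the boundary variables are also twins and chains of $F$.

A *rung* in a formula over $V$ is a subformula
$$y\vee(\overline{y'}\wedge H)\qquad\text{or}\qquad\overline y\wedge(y'\vee H),$$
where $y'$ follows $y$ in its chain and neither variable is repeated. We say that $y$ *starts* the rung. Put $\beta=18k+22q$.

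**Lemma 3.** *Let $T$ be a formula over $V$ without constants and of excess at most $k$. Suppose that $T$ matches $F_V$ on $W(F_V)$ after some leaves of its repeated variables are replaced by constants. Then all but at most $\beta$ variables $y\in V$ start a rung of $T$. Moreover, in these rungs $H$ contains a non-repeated variable with a literal $a$ such that $(y,y',a)$ is a chain of $F_V$.*

*Proof.* By (W), every variable of $V$ occurs in $T$. Mark the leaves of repeated variables and of boundary variables, so that $t\le2k+2q$, and make the replacement. Twins among the unmarked variables would pass to $F_V$ and then to $F$. By Lemma 1, all contexts are therefore ladders. By (W) and Lemma 2(c), ladders of length at least three give chains of $F_V$, and hence of $F$.

Discard the marked variables. Discard also the first variable and the last three variables of each ladder and of each chain of the decomposition. This removes at most $t+4(2t-1)+4q\le\beta$ variables. By Lemma 2(b), each remaining variable starts a rung, and the next literal of its ladder after the rung serves as $a$. □

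A single rung allows us to restore an entire chain at no cost.

**Lemma 4.** *Suppose that a formula $T$ computes $F_V$ and has a rung for every truncated chain. Then*
$$\operatorname{ex}(f)\le\sum_{y\in V}|B_y|\,\big(c_T(y)-1\big).$$

*Proof.* For each truncated chain, choose a rung, with variables $y,y'$, and set the other variables of the chain to $0$. The pair $y,y'$ still produces all three states of the chain. Replace the two gates of the rung by a ladder through the whole chain, in which $y$ keeps the label of its gate. In every state the ladder outputs what the rung did. The new formula therefore computes $F$, and the variables of truncated chains occur in it once. Finally, substitute read-once formulas for the $h_y$ and their negations. □

**Lemma 5.** *Let $P=\beta+2q+1$. There is a set $S$ of at most $2^{3P+q+k}$ strings with the following property. If a formula of excess at most $k$ matches $f$ on $S$, then there are a window $V$ with $|V|\le P$ and a formula $T$ with at most $P+k$ leaves for which Lemma 4 gives $\operatorname{ex}(f)\le k$.*

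*Proof.* Number the variables within each block $0,1,2,\dots$. For each $x\in B_y$, fix an assignment to the rest of $B_y$ that turns $h_y$ into a literal of $x$. For each block, also fix an assignment that makes $h_y=0$.

A *test* consists of a window $V$ with $|V|\le P$ and of representatives $x_y\in B_y$, for $y\in V$, whose numbers sum to at most $k$. The fixed assignments associate with the test a subcube, with free variables $x_y$, on which $f$ is similar to $F_V$. Let $S$ be the union of these subcubes. There are at most $2^{P+q}$ windows, at most $2^{P+k}$ choices of representatives for each, and at most $2^P$ strings in each subcube.

Let $G$ be a formula without constants, of excess at most $k$, that matches $f$ on $S$. In each block, let $x_y$ be the first variable that minimizes $\max\{c_G(x),1\}$. All earlier variables of the block are repeated, so the numbers of these representatives sum to at most $k$.

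For a window $V$ with $|V|\le P$, let $T_V$ be $G[\{x_y:y\in V\}]$, with each $x_y$ renamed to the corresponding literal of $y$. By (I), $T_V$ computes $F_V$ after some leaves of repeated variables are replaced by constants. For two such windows $V\subseteq V'$ we have $T_V=T_{V'}[V]$.

We claim that if $y,y'\in V$ form a rung of $T_{V'}$, then they form a rung of $T_V$. Otherwise the subformula $H$ has disappeared, and $y,y'$ are siblings in $T_V$. Then $F_V$ depends on them through a single bit. But they can produce all three states of their chain, contrary to Lemma 2(a).

Now start with the smallest window. As long as some truncated chain has no rung in $T_V$, add its next variable to $V$. By the claim, at every stage only the last two variables of a prefix can start a rung. Hence, whenever $|V|\le P$, Lemma 3 gives $|V|\le\beta+2q<P$. So the process stays among windows of size less than $P$, and it ends with a rung for every truncated chain. Lemma 4 and the choice of representatives give
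$$\operatorname{ex}(f)\le\sum_{y\in V}|B_y|\,\big(c_G(x_y)-1\big)\le\operatorname{ex}(G)\le k.\qquad\square$$

We now turn to $k$-minimal functions.

**Lemma 6.** *A $k$-minimal function $f$ that has twins or a chain of length three has a $(6k+6)$-decomposition.*

*Proof.* If $f$ has twins, then $F$ is similar to a proper projection of $f$, so $F\in\mathcal E_k$. Apply Lemma 1 with $t\le2k$.

Otherwise $f$ is reduced and has a chain $(a,b,c)$. The function $g=f|_{c=0}$ lies in $\mathcal E_k$, and $f$ is obtained from $g$ by substituting $a\vee(\overline b\wedge c)$ for $a$. Thus twins and chains of $g$ that avoid $a,b$ are twins and chains of $f$. In a formula for $g$ of excess at most $k$, mark the repeated variables and $a,b$. Apply Lemma 1 with $t\le2k+2$, and add $c$ as a separate chain. □

**Lemma 7.** *A $k$-minimal function $f$ with no twins, no chain of length three, and no $k+1$ disjoint conflicts has $O(k^2)$ variables.*

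*Proof.* Let $Z$ be the union of a maximal family of disjoint conflicts, and let $X$ be the set of the other variables. Then $|Z|\le2k$, and no conflict is contained in $X$. We may therefore assume that $f$ is monotone in $X$.

For each assignment $z$ to $Z$, the projection $f_z$ is read-once. Let $X_z$ be its set of relevant variables. Whether two variables of $X_z$ are adjacent in the graph of $f_z$ does not depend on $z$.

The *color* of $u\in X$ is the set $\{z:u\in X_z\}$. A third variable *separates* two variables of the same color if it lies with them in some $X_z$ and is adjacent to exactly one of them. We use the same terms for a projection of $f$ that fixes one variable of $X$. Adjacency in such a projection agrees with adjacency in $f$.

*Step 1. Two variables $a,c$ of the same color in $f$ have a separator. If they have only one, then its color differs from theirs.*

Suppose that there is no separator. If $a\sim c$, then every minterm of every $f_z$ contains both or neither. If $a\not\sim c$, the same holds for maxterms. In both cases $f$ has twins.

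Suppose that the only separator is $b$ and that it has the same color. Passing to the dual function complements all the graphs, so we may assume $a\not\sim c$. By symmetry, let $b\sim c$ and $b\not\sim a$. Consider any $f_z$ to which these variables are relevant. Each neighbor $w$ of $a$ is a neighbor of $c$. It is also a neighbor of $b$, since otherwise $a,w,c,b$ is an induced path. This has three consequences.

- A maxterm containing $b$ or $c$ contains $a$, so $a$ kills $b$ and $c$.
- A minterm containing $c$ contains $b$, so $\overline b$ kills $c$.
- Replacing $a$ by $b,c$ in a minterm gives a minterm, so the values $111$ and $011$ of $(a,b,c)$ are equivalent.

Thus $(a,\overline b,c)$ is a chain of $f$, a contradiction.

*Step 2. Let $g$ be obtained from $f$ by fixing one variable of $X$. Take a formula for $g$ that contains only relevant variables, with $t$ marked leaves that include all leaves from $Z$. Then the unmarked variables can be partitioned into at most $32t$ cells such that, in $g$, any two variables of one cell and all their separators have the same color.*

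The unmarked literals are positive. An assignment to the variables of a context makes it output $0$, the value of $H$, or $1$. These outputs give subfunctions $g^0\le g^H\le g^1$.

Cut each context just above its lowest run of equally labeled gates. The variables of the lower part enter $g$ through a single read-once function, so they have one color. Each variable of the upper part can switch the output of the original context from $0$ to $1$. It is therefore relevant under $z$ exactly when $g^0$ and $g^1$ differ under $z$. We obtain at most $4t$ contexts, each of one color.

Within each of these contexts, classify the variables by which of the switches $0\to H$, $H\to1$, $0\to1$ they can cause. This gives at most eight cells per context. Let $u,u'$ be in one cell, and let $w$ be outside the context. Then $u\wedge w$ is a projection of $g$ if and only if $u'\wedge w$ is. Hence all separators of $u,u'$ lie in the context.

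*Step 3. The function $f$ has $O(k^2)$ colors.*

Take any variable of $X$. The two projections that fix it lie in $\mathcal E_k$, so by Step 2, with $t\le4k$, each has $O(k)$ colors. The color of any other variable in $f$ is the union of its colors in these two projections.

Let $C$ be a largest color class. Then $|X|/|C|=O(k^2)$, and we may assume $|C|\ge2$.

*Step 4. Some variable of $C$ can be fixed so that only $O(k^2)$ other variables change color.*

Consider the alternating tree of the graph induced on $C$. For $v\in C$, let $\sigma(v)$ be the constant neutral for the parent of $v$ in this tree. Let $\Lambda_v$ be the set of variables other than $v$ that cease to be relevant to some $f_z$ when we set $v=\sigma(v)$.

Variables are lost from $f_z$ only if $v\in X_z$ and $\sigma(v)$ is not neutral for the parent of $v$ in the tree of $f_z$. In that case this parent has no other leaf from $C$ below it, and exactly the leaves below it are lost. So a lost variable $w$ has the same neighbors as $v$ among the surviving variables of $X_z$, which include $C\setminus\{v\}$. Also, $w\sim v$ if and only if $\sigma(v)=0$.

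Suppose that $w\in\Lambda_v\cap\Lambda_{v'}$, where $v\ne v'$ and $\sigma(v)=\sigma(v')=1$. Then $v,v'$ are non-adjacent and have the same neighbors in $C$. They are thus children of one $\vee$-gate in the tree of $C$, which contradicts $\sigma(v)=1$. The case of the constant $0$ is dual. Each variable therefore belongs to at most two sets $\Lambda_v$, and some $v$ has
$$|\Lambda_v|\le2|X|/|C|=O(k^2).$$

Fix this $v$ and put $g=f|_{v=\sigma(v)}$. Take a formula for $g$ of excess at most $k$, without constants or irrelevant variables. Mark the repeated variables and those in $Z\cup\Lambda_v$, so that $t=O(k^2)$. The unmarked variables have the same colors in $f$ and $g$. The description of the lost variables also gives:

$(*)$ *If $v$ does not separate two unmarked variables of the same color, then they have the same separators in $f$ and in $g$.*

*Step 5. The function $g$ has at most $32t$ disjoint pairs of unmarked twins.*

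By monotonicity, $g$ is symmetric in the two variables of such a pair. They have the same color and no separator in $g$. By Step 1 and $(*)$, they are separated by $v$. Write each pair as $a,a'$, with $v\sim a$ and $v\not\sim a'$.

Suppose that two disjoint pairs $a,a'$ and $c,c'$ have $a,c$ in one cell. By Step 1 and $(*)$, some $w$ separates $a,c$ in $g$. By Step 2 it has their color in $g$, so all these variables lie with $v$ in the graph of a single $f_z$.

Between the two pairs, either all edges are present or none is. Complementing the graph and exchanging the names within each pair if necessary, assume that none is. Then $a\not\sim a'$, since otherwise $a',a,v,c$ is an induced path. Similarly $c\not\sim c'$. Hence $w$ is none of the four variables, and it is adjacent to both members of exactly one pair, say $a,a'$. If $w\sim v$, then $a',w,v,c$ is an induced path. If $w\not\sim v$, then $a',w,a,v$ is one. This contradiction proves the bound.

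Mark in addition the variables of a maximal family of disjoint pairs of unmarked twins. There are now at most $65t$ marked leaves, and by Lemma 1 all contexts are ladders.

*Step 6. Every ladder has length at most eight.*

A longer ladder contains a part
$$u_1\vee(w_1\wedge(u_2\vee(w_2\wedge(u_3\vee(w_3\wedge(u_4\vee(w_4\wedge H))))))).$$
As in Step 2, its first seven variables have one color. The $u_i$ are pairwise non-adjacent, and $w_i\sim u_j$ exactly when $i<j$. All the $u_i$ cause the same switches of this part, namely $0\to1$ and $H\to1$. So for $i\le3$, the only separator of $u_i,u_{i+1}$ in $g$ is $w_i$.

By Step 1 and $(*)$, the variable $v$ separates each of these three pairs. Hence, for $i=1$ or $i=2$, it is adjacent to $u_i$ and $u_{i+2}$ but not to $u_{i+1}$. If $v\sim w_i$, then $u_i,v,w_i,u_{i+1}$ is an induced path. Otherwise $u_i,v,u_{i+2},w_i$ is one. This is a contradiction.

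The formula for $g$ thus has $O(t)=O(k^2)$ leaves. Every variable of $f$ that does not occur in it lies in $Z\cup\Lambda_v\cup\{v\}$, and the lemma follows. □

*Proof (of Theorem 1).* Passing to a projection, we may assume that $f$ is $k$-minimal. If $f$ has $k+1$ disjoint conflicts, then $8(k+1)$ strings suffice. If it has twins or a chain of length three, then Lemmas 5 and 6 give a certificate of size $2^{O(k)}$.

In the remaining case $f$ has $n=O(k^2)$ variables by Lemma 7. If $n\le10k$, take the whole cube. If $n>10k$, then $W(f)$ is a certificate. Indeed, suppose that a formula of excess at most $k$ matches $f$ on this set. By (W), it contains all $n$ variables, and its function has neither twins nor chains of length three. Lemma 1 with $t\le2k$ then gives $n\le t+2(2t-1)<10k$. □

*Proof (of Theorem 2).* By Lemmas 6 and 7, it suffices to consider a $k$-minimal function $f$ with a $q$-decomposition, where $q=6k+6$.

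Every chain has length at most $P$. Otherwise its last block would have the same assignment on all strings of the certificate from Lemma 5. A formula for the corresponding proper projection would then match $f$ on this certificate.

Every block has at most $k+1$ variables. Otherwise, fix one variable of the block $B_y$ to the constant neutral for its parent in the tree of $h_y$. At least $k+1$ variables of the block stay relevant. The resulting projection has a formula of excess at most $k$, in which one of these variables, say $x$, is not repeated. Fix the rest of the block so that $h_y$ becomes a literal of $x$, and substitute $h_y$ or its negation for $x$. This gives a formula for $f$ of excess at most $k$, a contradiction.

Hence $f$ has at most $qP(k+1)=O(k^3)$ variables. □

**Remark.** Suppose that $f$ depends on all its $n$ variables and $L(f)>n+k$. Adding two strings per variable to witness its relevance, we obtain $2n+2^{O(k)}$ strings on which no formula of size at most $n+k$ matches $f$.

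## 4 Functions without short certificates

We now show that the exponential dependence on $k$ is necessary.

**Theorem 3.** *There is a constant $\varepsilon>0$ with the following property. For all sufficiently large $k$ and every integer $\gamma\ge1$, there are a function $f$ of $O(\gamma^2k)$ variables with $\operatorname{ex}(f)>\gamma k$, and a random function $g\in\mathcal E_k$, such that*
$$\Pr[g(\alpha)\ne f(\alpha)]\le2^{1-\varepsilon k/\gamma}\quad\text{for every string }\alpha.$$
*Consequently, every certificate for $f$ with respect to $\mathcal E_k$ has at least $2^{\varepsilon k/\gamma-1}$ strings.*

*Proof.* We use Gallager's codes [6]. There is a constant $0<\delta\le1/2$ such that, for every sufficiently large $m$ divisible by $6$, some linear code $C\subseteq\{0,1\}^m$ has minimum distance at least $\delta m$ and is defined by $m/2$ parity checks on six variables each. Its dimension is at least $m/2$. Each check has a formula of size at most $64$, so the characteristic function $D(x)$ of $C$ has a formula of size at most $32m$.

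Choose such an $m$ with $k/128\le m\le k/64$, and put $d=256\gamma+3$. For $j=1,\dots,d$, let $U_j$ and $U'_j$ be disjunctions of $dm$ new variables each. Define
$$f=D(x)\wedge\bigwedge_{j=1}^d\Big(U_j\vee\big(U'_j\wedge(x_1\vee\dots\vee x_m)\big)\Big).$$

To obtain $g$, choose $\ell=\lfloor k/(2d)\rfloor$ of the variables $x_i$ uniformly and independently. Use their disjunction in place of $x_1\vee\dots\vee x_m$ in all $d$ positions. Then $\operatorname{ex}(g)\le32m+d\ell\le k$. An error requires $x$ to be a non-zero codeword that vanishes on all the chosen variables. For a fixed input this has probability at most $(1-\delta)^\ell$, which gives the stated bound. A certificate must contain an error of every outcome of $g$, so the bound on its size follows from the union bound.

It remains to prove that $\operatorname{ex}(f)>\gamma k$. Suppose that $f$ has a formula of excess at most $\gamma k<dm$. Each $U_j$ and each $U'_j$ contains a non-repeated variable, say $u_j$ and $u'_j$. Set their other variables to $0$. The resulting formula computes $\bigwedge_ju_j$ when $x=\mathbf0$, and it computes $\bigwedge_j(u_j\vee u'_j)$ when $x$ is a non-zero codeword.

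The second function shows that the least common ancestor of $u_j,u'_j$ is labeled $\vee$, while that of two such variables with different indices is labeled $\wedge$. Let $G_j$ be the subformula rooted at the least common ancestor of $u_j,u'_j$. It contains no $u_i$ or $u'_i$ with $i\ne j$, so the subformulas $G_j$ are disjoint.

Fixing the other pairs to $1$, we see that $G_j$ computes $u_j$ at $x=\mathbf0$ and $u_j\vee u'_j$ at every non-zero codeword. Thus no non-zero codeword vanishes on all the variables $x_i$ that occur in $G_j$. There must be at least $\dim C\ge m/2$ such variables. The excess is therefore at least $dm/2-m>128\gamma m\ge\gamma k$, a contradiction. □

**Corollary.** *If some $n$-variable function lies outside $\mathcal E_k$, then $M(n,k)=2^{\Theta(\min\{n,k\})}$.*

*Proof.* The upper bound follows from Theorem 1 and the trivial bound $2^n$. Every certificate has at least two strings, so for the lower bound we may assume that $r=\min\{n,k\}$ is large. Put $s=\lfloor\eta r\rfloor$, and let $f,g$ be given by Theorem 3 with $s$ in place of $k$ and $\gamma=2$. We choose the constant $0<\eta\le1/2$ so that $f$ has at most $n/2$ variables.

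Suppose first that some function of $s$ variables has excess at least $k$. Move to this function from the constant $1$ by changing one value to $0$ at a time. Each step is a conjunction with a clause and raises the excess by at most $s$. Hence some non-zero function $h$ of $s$ new variables satisfies $k-2s\le\operatorname{ex}(h)\le k-s$.

In any formula for $f\wedge h$, the variables of $f$ contribute at least $\operatorname{ex}(f)$ to the excess, and those of $h$ contribute at least $\operatorname{ex}(h)$. This is seen by fixing the other group to a satisfying assignment. So $f\wedge h\notin\mathcal E_k$, whereas $g\wedge h\in\mathcal E_k$. Every certificate for $f\wedge h$ therefore has $2^{\Omega(r)}$ strings.

Suppose now that all functions of $s$ variables have excess less than $k$. Counting formulas gives $k\ge2^{s/2}>r$, so $r=n$. On any set of at most $k/n$ strings, every function is matched by a disjunctive normal form of size at most $k$. Hence every certificate has more than $k/n\ge2^{\Omega(n)}$ strings. □

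## 5 Certificates in the presence of a gap

Theorem 3 leaves room for polynomial certificates when the excess of the function is much greater than $k$. They do exist.

**Theorem 4.** *There are polynomials $p_1,p_2$ such that every function $f$ with $\operatorname{ex}(f)>p_1(k)$ has a certificate with respect to $\mathcal E_k$ of size at most $p_2(k)$.*

We first prove a version in which the size of the certificate may depend on $n$.

**Lemma 8.** *There are a polynomial $p_1$ and a constant $A$ with the following property. If a function $f$ of $n$ variables has no certificate with respect to $\mathcal E_k$ of size at most $A(n^3+k^7)$, then $\operatorname{ex}(f)\le p_1(k)$.*

*Proof.* We may assume that $f$ is non-constant and depends on all its variables. Call a formula *small* if its size is bounded by an absolute polynomial in $k$.

First, every projection $\varphi$ of $f$ with at most $k$ free variables has a small formula. This is the argument of [15]. The functions of these variables in $\mathcal E_k$ have size at most $2k$, so there are $2^{O(k\log2k)}$ of them. For every distribution on inputs, one of them differs from $\varphi$ with probability at most $1/3$. Otherwise $O(k\log2k)$ random strings would form a certificate. By the minimax theorem, some distribution on these functions has error at most $1/3$ at every input. A majority of $O(k)$ of them then computes $\varphi$, and majority has formulas of polynomial size [18].

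Next, write $f=F((h_y)_y)$ with $F$ reduced. Some formula of excess at most $k$ matches $F$ on $W(F)$. By (W) and Lemma 1, its contexts are ladders. By Lemma 2(c), those of length at least three give chains of $F$. Treating all other variables as separate chains, we obtain a $q$-decomposition with $q=10k$. Let $V$ be the window that takes $\min\{\ell,\beta+1\}$ variables from each chain of length $\ell$. Then $|V|=O(k^2)$.

Call $y$ *heavy* if $|B_y|>k$. For $i=0,\dots,k$, form a subcube for $V$ as in Lemma 5, representing each heavy block by its variable number $i$ and every other block by its variable number $0$. Take a copy of $W(F_V)$ in each subcube. This gives $O(k^7)$ strings, so some formula of excess at most $k$ matches $f$ on all of them. For some $i$, it repeats no representative of a heavy block.

Restricting this formula to that subcube and eliminating constants, we obtain a formula $T$ over $V$ that has excess at most $k$ and matches $F_V$ on $W(F_V)$. Its set $R$ of repeated variables has size at most $k$ and contains no heavy variable. Each truncated chain has a rung as described in Lemma 3, and we choose one.

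The formula $T$ need not compute $F_V$, so we repair it. Put $U=V\setminus R$. If $U$ is empty, then no chain is truncated and $F_V$ has a small formula, so Lemma 4 finishes the proof. Otherwise let $T'=T[U]$. This formula is read-once and retains the chosen rungs.

For an assignment $z$ to $R$, let $F_z$ be the corresponding projection of $F_V$, and let $U_z$ be its set of relevant variables. By (W), $F_z$ is monotone in the literals of $T'$ and has no conflicts. It is therefore read-once. Again by (W), its graph on these literals is that of $T'[U_z]$. Hence $T'[U_z]$ computes $F_z$ whenever $U_z\ne\varnothing$.

For $u\in U$, let $\alpha_u$ set every other literal of $T'$ to the constant neutral for its least common ancestor with $u$. Then $u\in U_z$ if and only if flipping $u$ at $\alpha_u$ changes $F_z$. As a function of $z$, the predicate $u\in U_z$ is thus the parity of two projections of $F_V$ with free variables $R$. By the first part of the proof, it has a small formula.

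For each proper subformula $J$ of $T'$, let $d_J(z)$ state that $J$ has no variable in $U_z$ but its sibling has one. These predicates have small formulas too. Unless $d_J$ is identically zero, insert a gate above $J$: use $J\vee d_J$ if its parent is $\wedge$, and $J\wedge\overline{d_J}$ if its parent is $\vee$. The resulting formula $T''$ computes $F_z$ whenever $U_z\ne\varnothing$. If $e(z)$ is the predicate $U_z\ne\varnothing$, then
$$(T''\wedge e(z))\vee\big(\overline{e(z)}\wedge F_V(z,\mathbf0)\big)$$
computes $F_V$. In this formula each variable of $U$ occurs once, and the number of occurrences of variables from $R$ is polynomial in $k$.

We check that the chosen rungs survive, that is, that no gate is inserted directly above $y$, above $y'$, or above the inner gate of a rung. In $T$, the literal $y$ kills $y'$, and both $y$ and $y'$ kill the non-repeated variables of $H$. By (W), the same holds for $F_V$. If a literal is irrelevant to $F_z$, then so is every variable that it kills. Hence $d_J$ vanishes for the two leaves. For the inner gate, recall that $(y,y',a)$ is a chain of $F_V$, with the variable of $a$ in $H$. Thus
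$$F_z|_{y=1}=F_z|_{y=0,\;y'=0,\;a=1}.$$
If $y'$ and $a$ are irrelevant to $F_z$, then so is $y$, and $d_J$ vanishes here as well.

Lemma 4 now applies. Every block of a variable in $R$ has at most $k$ variables, so $\operatorname{ex}(f)$ is bounded by a polynomial in $k$. □

*Proof (of Theorem 4).* Take $p_1$ from Lemma 8. We may assume that $k'=p_1(k)$ is an integer with $k'\ge k$. Passing to a projection, assume that $f$ is $k'$-minimal. If $f$ has $k+1$ disjoint conflicts, then $8(k+1)$ strings suffice. Otherwise it has $O(k'^3)$ variables by Theorem 2, and Lemma 8 gives a certificate of size $O(k'^9)$. □

## 6 Conclusions and open problems

Certificates of size independent of $n$ exist for De Morgan formulas of every fixed excess $k$. Their worst-case size is exponential in $k$, and it becomes polynomial for functions whose excess is greater than $p_1(k)$. We note two consequences.

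The first concerns exact learning of an $n$-variable function from $\mathcal E_k$, where only queries are counted. There are $2^{O((n+k)\log n)}$ candidates. Following [8,11], form the pointwise majority of the candidates that remain. If it is an admissible hypothesis, ask an equivalence query. Otherwise ask membership queries on a certificate for it. In both cases the learner either finishes or discards at least half of the candidates.

By Theorem 1, $2^{O(k)}n\log n$ queries therefore suffice with hypotheses from $\mathcal E_k$. Conversely, at least $M(n,k)-1$ queries are necessary [8]. So for $k\le n$, polynomially many queries suffice if and only if $k=O(\log n)$. If hypotheses from $\mathcal E_{p_1(k)}$ are allowed, Theorem 4 reduces the number of queries to $\mathrm{poly}(k)\,n\log n$.

The second concerns minimization. Given the truth table of $f$, one can decide whether $\operatorname{ex}(f)\le k$ in time $2^{O(n+k\log 2k)}$. Remove the irrelevant variables and merge twins. Using Lemma 2(c) and dynamic programming over subsets, look for a partition of the variables of $F$ into at most $6k$ chains. By Lemma 1, such a partition exists if $f\in\mathcal E_k$. Then try all pairs $V,T$ allowed by Lemma 5, and accept if Lemma 4 gives the bound $k$ for one of them. The running time is polynomial in the length of the table for $k=O(n/\log n)$. For partial truth tables, by contrast, Ilango [12] obtains superpolynomial hardness under the exponential time hypothesis already from read-once formulas.

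Several questions remain. What is the least possible growth of $p_1$? Theorem 3 shows that it is at least of order $k^2/\log k$. Can the bound $O(k^3)$ in Theorem 2 be lowered? Finally, over larger finite bases the certificate size must grow with $n$ even for read-once formulas. Is it always at most $2^{O(k)}n^{O(1)}$ for formulas of excess $k$?
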